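# Budgeted Online Model Selection and Fine-Tuning with Sample Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted online model selection, $N$ clients predict with a dictionary of $K$ models that does not fit in their memory, while a server fine-tunes the models over a limited uplink. Ghari and Shen (2024) proved regret $O(\sqrt{\mu_iT\ln K})$ for client $i$ and $O(\sqrt{\alpha\bar\mu T})$ for the server. Here $\mu_i$ is the number of memory loads that client $i$ needs to cover the dictionary, $\bar\mu$ is its average, and $\alpha$ is the number of client groups sharing the uplink. This paper improves both bounds with one algorithm. A client that keeps its last $n_i$ samples has regret $O(\sqrt{T(\ln K+\mu_i/n_i)}+\mu_i)$ once $T$ is of order at least $n_i^3$. A buffer can therefore make the price of limited memory additive, which is impossible without replay. The server has regret $O(\sqrt{T(1+\beta+\bar\mu/N)})$, where $\beta\le2\alpha\bar\mu/N$ is the size of the dictionary divided by the bandwidth. Lower bounds match both rates up to constant factors.

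## 1 Introduction

An edge device that predicts on a data stream benefits from a large dictionary of models, but it can hold only a few of them at a time. Ghari and Shen (2024) addressed this with the federated algorithm OFMS-FT. A server keeps the dictionary, and in every round each client downloads a subset, predicts with one model and helps to fine-tune the subset.

Their client bound exceeds the full-information rate $\sqrt{T\ln K}$ by a factor $\sqrt{\mu_i}$. Lower bounds of order $\sqrt{\mu_iT}$ (Seldin et al., 2014; Amin et al., 2015) appear to leave room for only a logarithmic improvement. Those bounds assume that a loss not observed in its own round is lost. In model selection, however, the client owns the sample and can run another model on it later. The clients in the experiments of Ghari and Shen already keep their last 50 samples for fine-tuning. This raises a question: *what regret can the clients and the server achieve when stored models may be evaluated on stored samples?*

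This paper answers it with an algorithm for **o**nline **f**ederated **m**odel **s**election with **r**eplay, called OFMS-R. In the leading term of the client regret, a buffer of $n_i$ samples acts as an $n_i$-fold increase in model memory. This holds although the data are adversarial and the models keep changing. The gain remains when the buffer is paid for out of the original memory budget. A new upload schedule also reduces the server bound by a factor of up to order $\sqrt N$, and replay is shown to give the server no further worst-case gain. The case $n_i=1$ is the original setting, and both bounds improve there as well.

## 2 Problem Statement

The server holds models $f_1,\dots,f_K$, with $K\ge2$. Model $k$ has parameter $\theta_{k,t}$ in round $t$, storage cost $c_k>0$ and upload cost $b_k\in(0,E]$. In each round, client $i\in[N]$ stores models of total cost at most $B_i$ and chooses one of them, $I_{i,t}$. It then receives $x_{i,t}$, predicts with that model and observes $y_{i,t}$. A client may upload updates only for models it currently stores. The uploads of all clients in a round must cost at most $E$.

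The environment is adaptive: it fixes the samples of round $t$ knowing everything that happened in earlier rounds. Write $\mathcal L_{ik,t}(\theta)=\mathcal L(f_k(x_{i,t};\theta),y_{i,t})$, and let $\Theta_k$ be the parameter set of model $k$. The regrets of client $i$ and of the server are

$$
\mathcal R_{i,T}=\max_{k\in[K]}\mathbb E\sum_{t=1}^T\big(\mathcal L_{iI_{i,t},t}(\theta_{I_{i,t},t})-\mathcal L_{ik,t}(\theta_{k,t})\big),
$$

$$
\mathcal S_{k,T}=\mathbb E\max_{\theta\in\Theta_k}\frac1N\sum_{i=1}^N\sum_{t=1}^T\big(\mathcal L_{ik,t}(\theta_{k,t})-\mathcal L_{ik,t}(\theta)\big).
$$

The client's comparison model is fixed before the expectation is taken, as in the proof of Ghari and Shen.

Client $i$ has access to its $n_i\ge1$ most recent samples, including the current one. It may evaluate stored models on them, and it may download a model with its parameter from any of those $n_i$ rounds. For $n_i=1$ this adds nothing to the original protocol. As in that protocol, $O(K)$ scalars of bookkeeping are not charged to $B_i$.

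Following Ghari and Shen, let $\mu_i$ be the maximum over $j$ of the least number of clusters of cost at most $B_i-c_j$ that cover all models other than $j$. Define

$$
C=\sum_kc_k,\qquad w_k=\frac{c_k}C,\qquad \kappa_i=\frac C{B_i},\qquad \beta=\frac{\sum_kb_k}E,\qquad \bar\mu=\frac1N\sum_i\mu_i,\qquad V=1+\beta+\frac{\bar\mu}N .
$$

The constants $G$ and $R$ bound the gradient norm and the squared parameter norm; see Section 4.

## 3 Online Federated Model Selection with Replay

Each client divides its model memory into two halves. The first half holds a candidate for prediction. The use of the second half depends on a *mode*, which the server draws independently for every client and round. The mode is *audit* with probability $1/2$, *duel* with probability $1/4$ and *upload* with probability $1/4$.

### 3.1 Online Model Selection

Fix a client and drop the index $i$. Its effective buffer size is

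$$
\tilde n=\max\Big\{1,\ \min\big\{n,\ (T/(G^2R))^{1/3}\big\}\Big\}.\tag{1}
$$

Let $h$ be the largest element of $\{1,2,4,6,\dots\}$ that is at most $\max\{1,\min\{\tilde n/2,\kappa/\ln K\}\}$. Set

$$
\nu=\frac\kappa h,\qquad H=\ln K+2\nu,\qquad \lambda=\min\Big\{\frac1{2h},\sqrt{\frac{2080H}T}\Big\},\qquad \eta=\frac\lambda{1040}.
$$

Window $u$ consists of rounds $(u-1)h+1,\dots,uh$, and the client uses one distribution $p_u$ on $[K]$ throughout it. When a window is fixed, its rounds are numbered $r=1,\dots,h$. Let $\ell_{s|r}(k)$ be the loss of model $k$, with its parameter from round $r$, on the sample of round $s$. The losses that enter the regret are $\ell_r=\ell_{r|r}$, and their sum over the window is $L_u=\sum_r\ell_r$.

**Prediction.** In round $r$ the client draws $J_r\sim p_u$ and downloads its current version. Outside duel mode it predicts with $J_r$. In duel mode it also downloads the current version of an independent $J'_r\sim p_u$. It scores both models by

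$$
\Lambda_r(k)=\sum_{s<r}\Big(1+\frac sh\Big)\ell_{s|r}(k)\in[0,2h].\tag{2}
$$

It then predicts with $J_r'$ with probability $\lambda\big(\Lambda_r(J_r)-\Lambda_r(J'_r)\big)_+$, and with $J_r$ otherwise.

**Audit.** Window $u$ is audited in rounds $uh,\dots,uh+h-1$. These rounds are split into $\lceil h/2\rceil$ *slots*. A slot is two consecutive rounds, or the single round if $h=1$. Define

$$
q_k(z)=\Big(1+\frac{\nu w_k}{w_k+z}\Big)^{-1},\qquad q_{u,k}=q_k(p_{u,k}).
$$

Since $q_k(z)\le(w_k+z)/(\nu w_k)$, we have $\sum_kc_kq_{u,k}\le2C/\nu=2Bh$. Lemma 4 in Appendix A, applied to the numbers $q_{u,k}/(4h)$, gives a random set of cost at most $B/2$ that contains each $k$ with probability $q_{u,k}/(8h)$.

In round $uh$ the client independently draws one such set for each slot, and one uniform position $\tau\in[h]$. Whenever a round of a slot is in audit mode, the client does the following.

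- In the first round of the slot, it downloads the slot's set with the parameters from position $1$ of window $u$. It evaluates these models on all samples of that window.
- In the second round, it downloads the same set with the parameters from position $\tau$. It evaluates these models on sample $\tau$.

For $h=1$ the two steps coincide. Model $k$ is *audited* if it belongs to the set of a slot whose rounds were all in audit mode. This has probability

$$
Q_{u,k}=1-\Big(1-\frac{\sigma q_{u,k}}{8h}\Big)^{\lceil h/2\rceil},
$$

where $\sigma=1/2$ if $h=1$ and $\sigma=1/4$ otherwise. With the baseline $A_u=\sum_r\ell_r(J_r)$, define

$$
\tilde L_u(k)=\sum_{s=1}^h\ell_{s|1}(k)+h\big(\ell_\tau(k)-\ell_{\tau|1}(k)\big),\qquad
\hat L_u(k)=\frac{\mathbf 1\{k\text{ audited}\}}{Q_{u,k}}\big(\tilde L_u(k)-A_u\big).\tag{3}
$$

Computing $\hat L_u$ uses only samples and parameters from the latest $2h-1\le n$ rounds.

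**Update.** Let $\Psi(p)=\sum_k\psi_k(p_k)$, where $\psi_k(0)=0$ and

$$
\psi_k(z)=z\ln z-\nu\Big[z\ln\Big(1+\frac{w_k}z\Big)+w_k\ln\Big(1+\frac z{w_k}\Big)\Big],\qquad\text{so that}\qquad\psi_k''(z)=\frac1{z\,q_k(z)}.
$$

Let $D$ be the Bregman divergence of $\Psi$. With minima taken over the simplex, the client sets

$$
p_1=p_2=\arg\min_p\Psi(p),\qquad p_{u+2}=\arg\min_p\big\{\eta\langle\hat L_u,p\rangle+D(p,p_u)\big\}.\tag{4}
$$

The audit of window $u$ ends before window $u+2$ begins, so $p_{u+2}$ is available in time.

### 3.2 Online Model Fine-Tuning

For client $i$, give model $k$ the size $\max\{2c_k/B_i,\,b_k/E\}$ and pack the models into unit bins, called *parcels*. By Lemma 3 in Appendix A, this can be done with

$$
m_i\le1+4\kappa_i+2\beta\tag{5}
$$

parcels. Each parcel fits in half of the client's memory and in the uplink.

A client in upload mode is assigned at most one parcel, independently of the other clients. Each of its parcels has probability $1/(m_i+N\beta)$. Overall, client $i$ is assigned a given model with probability $\rho_i=1/(4(m_i+N\beta))$.

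Using Lemma 3 again, the server packs the assigned parcels into $a_t\ge1$ groups of upload cost at most $E$. It chooses one group uniformly. The clients in that group download their parcels and upload the gradients on their current samples. Let $\mathbb V_{k,t}$ be the set of clients that upload model $k$. The server computes

$$
\hat g_{k,t}=\frac{a_t}N\sum_{i\in\mathbb V_{k,t}}\frac{\nabla\mathcal L_{ik,t}(\theta_{k,t})}{\rho_i},\qquad
\theta_{k,t+1}=\Pi_{\Theta_k}\big(\theta_{k,t}-\eta_f\hat g_{k,t}\big),\qquad
\eta_f=\frac{\sqrt R}{8G\sqrt{VT}},\tag{6}
$$

where $\Pi$ is Euclidean projection. Algorithm 1 collects the steps.

> **Algorithm 1: OFMS-R.** For $t=1,\dots,T$:
>
> 1. The server draws the modes, assigns parcels and chooses a group.
> 2. Each client downloads its candidate $J\sim p_u$. Depending on its mode, it also downloads a second candidate, its scheduled audit set, or its parcel if that parcel is in the chosen group.
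> 3. Each client predicts, using the scores (2) in duel mode, and observes its label.
> 4. Each client records the loss of $J$ and carries out its audit step or upload, if it has one.
> 5. Each client that has finished an audit applies (3) and (4).
> 6. The server applies (6).

## 4 Regret Analysis

The assumptions are those of Ghari and Shen, with the parameter sets taken closed and convex so that projection is defined.

**(a1)** Losses lie in $[0,1]$.

**(a2)** $B_i\ge c_k+c_j$ for all $i,j,k$. In particular, $c_k\le B_i/2$.

**(a3)** Each $\mathcal L_{ik,t}$ is convex on $\Theta_k$.

**(a4)** On $\Theta_k$, we have $\|\nabla\mathcal L_{ik,t}(\theta)\|\le G$ and $\|\theta\|^2\le R$.

From here on, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

**Theorem 1.** *Let $\tilde n_i$ be given by (1). Under (a1), (a2) and (a4), OFMS-R respects the memory and bandwidth budgets in every round, and every client satisfies*

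$$
\mathcal R_{i,T}=O\left(\sqrt{T\Big(\ln K+\frac{\mu_i}{\tilde n_i}\Big)}+\mu_i\right).\tag{7}
$$

*If $n_i=1$, then (7) holds without (a4). Under (a1)–(a4), every model satisfies*

$$
\mathcal S_{k,T}\le28\,G\sqrt{RT\Big(1+\beta+\frac{\bar\mu}N\Big)}.\tag{8}
$$

*Proof.* See Appendix B. ∎

Lower bounds require a description of what an algorithm can learn. Call client $i$ *black-box* if it learns about the losses on its data only by evaluating stored models, each on at most $n_i$ samples per round. These may be any samples received so far.

Call fine-tuning *upload-driven* if at least one of the following holds.

- **(u1)** The vector $\theta_{k,t}-\theta_{k,1}$ is a linear combination of gradients of those $\mathcal L_{ik,s}$ for which client $i$ uploaded model $k$ in some round of $[s,t-1]$.
- **(u2)** The server determines the parameters and the upload schedule from its own randomness and past uploads. An upload of model $k$ by client $i$ in round $t$ is a function of the server's messages and of $\mathcal L_{ik,1},\dots,\mathcal L_{ik,t}$.

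Both OFMS-FT and OFMS-R have black-box clients. OFMS-FT satisfies (u1), and OFMS-R satisfies (u2).

**Theorem 2.** *Fix any costs, buffer sizes and budgets satisfying (a2).*

*(i) For every $T$ and every algorithm in which client $i$ is black-box, some instance satisfying (a1)–(a4) has*

$$
\mathcal R_{i,T}=\Omega\left(\min\Big\{T,\ \sqrt{T\big(\ln K+\mu_i/n_i\big)}+\mu_i\Big\}\right).
$$

*(ii) Let $G\sqrt R\le1/2$ and $T\ge\max\{\beta,\mu_1,\dots,\mu_N\}$. For every algorithm with upload-driven fine-tuning, some instance of dimension $NT$ satisfying (a1)–(a4) has $\max_k\mathcal S_{k,T}\ge\frac14G\sqrt{RVT}$.*

*Proof.* See Appendix C. ∎

Together with the trivial bound $\mathcal R_{i,T}\le T$, the client rate (7) is thus optimal whenever $n_i=1$ or $T\ge G^2R\min\{n_i,\mu_i\}^3$. If the models are not fine-tuned, the proof allows $\tilde n_i=n_i$, and the rate is optimal at every horizon. The table compares orders of magnitude for fixed $G$ and $R$.

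| | Ghari and Shen (2024) | Theorem 1 |
|---|---|---|
| Client, $n_i=1$ | $\sqrt{\mu_iT\ln K}$ | $\sqrt{T(\mu_i+\ln K)}$ |
| Client, $\tilde n_i\ge\mu_i/\ln K$ | $\sqrt{\mu_iT\ln K}$ | $\sqrt{T\ln K}+\mu_i$ |
| Server | $\sqrt{\alpha\bar\mu T}$ | $\sqrt{VT}\le\sqrt{T(1+3\alpha\bar\mu/N)}$ |

To verify the last inequality, recall that in OFMS-FT client $i$ stores each model with probability at least $1/(2\mu_i)$. All stored models together have upload cost at most $\alpha E$. Taking expectations gives $\alpha\ge\beta\sum_i1/(2\mu_i)\ge\beta N/(2\bar\mu)$.

**Charging the Buffer to the Budget.** Suppose that every model and every past sample takes one unit of memory, and that a client has $M$ units in total, with $4\le M\le K$. Let it give half to models and half to samples. For $T\ge G^2RM^3$, Theorem 1 yields

$$
\mathcal R_{i,T}=O\Big(\sqrt{T\big(\ln K+K/M^2\big)}+K/M\Big).
$$

Capped at $T$, this is optimal over all ways of dividing the memory, by Theorem 2 with $B_i=M$ and $n_i=M+1$. The bound for OFMS-FT with the same memory is $O(\sqrt{(K/M)T\ln K})$. For long horizons, memory of order $\sqrt{K/\ln K}$ is therefore necessary and sufficient for the full-information rate. At that memory size, the earlier bound is larger by a factor of order $(K\ln K)^{1/4}$.

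**Challenges of Obtaining the Regret in (7).** Replay with importance weights alone does not give (7). Suppose that a window of $h$ samples is observed with probability $h/\mu_i$, and that the losses are constant over the window. The estimate then has second moment of order $\mu_i$ per round, just as without a buffer.

The duels remove this obstacle. They lower the client's loss by a multiple of the variance of $L_u$ under $p_u$, which cancels the corresponding cost of estimation (Lemmas 6 and 7).

A second obstacle is that fine-tuning changes a model between the arrival of a sample and its replay. The correction at the random position $\tau$ in (3) removes the resulting bias from the audit. The increasing weights in (2) absorb its effect on the duels.

## 5 Related Works and Discussions

**Online Learning with Partial Observations.** Seldin et al. (2014), for equal costs, and Amin et al. (2015), for general costs, obtained regret $O(\sqrt{\kappa T\ln K})$ and lower bounds $\Omega(\sqrt{\kappa T})$. Chen et al. (2023) found the minimax rate when the observed groups of experts are fixed. These models have no replay, which is why (7) can fall below their lower bounds. Saad and Blanchard (2023) also cancel estimation variance by drawing two experts. Their negative term comes from averaging predictions under an exp-concave loss. Here it comes from comparing replayed losses, and no curvature is needed.

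**Online Federated Learning.** The setting, the use of bin packing and the uniform choice of an upload group are due to Ghari and Shen (2024). The closest later work is Li et al. (2024), where every client samples the same number of models and all clients compete with a common comparator. They showed that collaboration divides the sampling variance by the number of clients. This anticipates the term $\bar\mu/N$ in (8) for equal costs and budgets. The bound (8) also covers unequal costs, unequal budgets and a shared hard bandwidth limit, while each client keeps its own guarantee. Zhao and Liang (2026) study sample retention in streaming federated learning, with excess population risk as the objective.

**Delayed Feedback.** Cycling through the dictionary with a buffer gives full information after a delay of order $\mu_i$. Delay acts multiplicatively on adversarial regret (Weinberger and Ordentlich, 2002; Joulani et al., 2013), so this reduction only recovers $\sqrt{\mu_iT\ln K}$. The interleaving of odd and even windows in (4) is the device of Weinberger and Ordentlich.

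**Other Techniques.** Estimating losses relative to an observed baseline follows Thune and Seldin (2018). The estimate $\tilde L_u$ is a control variate in the manner of Johnson and Zhang (2013). Separate distributions for playing and observing appear in Avner et al. (2012), and hybrid regularizers in Bubeck et al. (2018). Lemma 4 uses systematic sampling (Madow, 1949). The lower bounds adapt the biased-coin argument of Auer et al. (2002) and the orthogonal gradients of Abernethy et al. (2008) and Chen et al. (2020).

## 6 Conclusion

A buffer of recent samples divides the memory term in a client's regret bound by the buffer size, and a large enough buffer makes the cost of limited memory additive. The same algorithm attains the optimal upload-driven fine-tuning regret.

Replay costs up to $h$ evaluations per stored model in a round, and the server must retain $2h-1$ versions of each parameter. The results are theoretical, and the constant in (7) is large and has not been optimized. The optimal client rate under fine-tuning remains open for short horizons, namely when $n_i>1$ and $T<G^2R\min\{n_i,\mu_i\}^3$.

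## Appendix A. Packing and Sampling

**Lemma 3.** *Items of size at most $1$ and total size $s$ can be packed into at most $\max\{1,2s\}$ unit bins.*

*Proof.* Start with one bin per item, and merge two bins whenever their contents fit together. If $m\ge2$ bins remain, every pair of them has total size above $1$. Averaging over pairs gives $2s/m>1$. ∎

By definition of $\mu_i$, we have $C\le\mu_i(B_i-c_j)+c_j\le\mu_iB_i$. Lemma 3 with capacity $B_i/2\le B_i-c_j$ gives a reverse bound. Hence

$$
\kappa_i\le\mu_i\le\max\{1,4\kappa_i\}.\tag{9}
$$

**Lemma 4.** *Let $z\in[0,1]^K$ satisfy $\sum_kc_kz_k\le B/2$, and let every $c_k\le B/2$. There is a random set that always has cost at most $B/2$ and contains each $k$ with probability $z_k/2$.*

*Proof.* Order the models by decreasing cost. Lay half-open intervals of lengths $z_k$ end to end in this order, starting at $0$. Let $c(y)$ be the cost of the model whose interval contains $y$, or $0$ if there is none.

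Draw $Y$ uniformly from $[0,1)$. Interval $k$ contains one of the points $Y,Y+1,\dots$ with probability $z_k$, and it never contains two. Since $c(\cdot)$ is nonincreasing,

$$
\sum_{j\ge1}c(Y+j)\le\int_0^\infty c(y)\,dy\le B/2.
$$

Also $c(Y)\le B/2$. Toss a fair coin, and return either the model hit by $Y$, if any, or the models hit by the remaining points. ∎

## Appendix B. Proof of Theorem 1

The budgets hold by construction. Let $\mathcal F_t$ be generated by all earlier rounds and the samples of round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Put $g_{k,t}=\frac1N\sum_i\nabla\mathcal L_{ik,t}(\theta_{k,t})$. The proof rests on four lemmas.

**Lemma 5.** *We have $\mathbb E_t\hat g_{k,t}=g_{k,t}$ and $\mathbb E_t\|\hat g_{k,t}\|^2\le64G^2V$.*

*Proof.* Condition on $\mathcal F_t$. Let $X_i$ indicate that client $i$ is assigned the parcel containing $k$, so that $\mathbb EX_i=\rho_i$. Given the assignments, each assigned parcel is uploaded with probability $1/a_t$. This proves unbiasedness.

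Let $Y$ be the total upload cost of the assigned parcels, divided by $E$. The clients contribute independently to $Y$. Client $i$ contributes at most $1$, and its mean contribution is $\rho_i\beta\le1/(4N)$. Lemma 3 gives $a_t\le1+2Y$. Thus, for $i\ne j$,

$$
\mathbb E[a_t\mid X_i=1]\le\tfrac72,\qquad\mathbb E[a_t\mid X_i=X_j=1]\le\tfrac{11}2 .
$$

Given the assignments, the mean of $\|\hat g_{k,t}\|^2$ is at most

$$
a_tG^2\sum_{\text{groups}}\Big(\sum_{i\in\text{group}}\frac{X_i}{N\rho_i}\Big)^2\le a_tG^2\Big(\sum_i\frac{X_i}{N\rho_i}\Big)^2 .
$$

Expanding the square and using (5) and (9), we obtain

$$
\frac{\mathbb E_t\|\hat g_{k,t}\|^2}{G^2}\le\frac{11}2+\frac{14}{N^2}\sum_i(m_i+N\beta)\le20+42\beta+\frac{56\bar\mu}N\le64V.\qquad∎
$$

Now fix a client. For vectors indexed by models, $\operatorname{Var}_u$ and $\operatorname{Cov}_u$ denote variance and covariance under $k\sim p_u$. Using positions within window $u$, define

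$$
d_r(k)=G\|\theta_{k,r}-\theta_{k,r-1}\|,\qquad\Delta_u=\sum_kp_{u,k}\sum_{r=2}^hd_r(k)^2 .
$$

By (a4), $|\ell_{s|r}(k)-\ell_{s|r-1}(k)|\le d_r(k)$ for every $s$.

The distribution $p_u$ is determined before the window starts, and projection is nonexpansive. Lemma 5 therefore gives

$$
\mathbb E\Delta_u\le(h-1)\,G^2\eta_f^2\cdot64G^2V=(h-1)G^2R/T.
$$

Either $h=1$ and $\Delta_u=0$, or $h^3G^2R\le T$. In both cases,

$$
h^3\,\mathbb E\Delta_u\le h.\tag{10}
$$

The next three lemmas concern windows $u\le U:=\max\{0,\lfloor T/h\rfloor-1\}$. Their audits end by round $T$.

**Lemma 6.** *For all $k$, we have $q_{u,k}|\hat L_u(k)|\le130h$ and $\mathbb E\langle\hat L_u,p_u-e_k\rangle=\mathbb E\langle L_u,p_u-e_k\rangle$, where $e_k$ is the $k$-th unit vector. Moreover,*

$$
\mathbb E\sum_kp_{u,k}q_{u,k}\hat L_u(k)^2\le65\,\mathbb E\Big[\operatorname{Var}_u(L_u)+\frac h4+h^3\Delta_u\Big].
$$

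*Proof.* Since $(1-z)^m\le1/(1+mz)$ and $\sigma\lceil h/2\rceil\ge h/8$,

$$
Q_{u,k}\ge\frac{q_{u,k}}{64+q_{u,k}}\ge\frac{q_{u,k}}{65}.
$$

Also $\tilde L_u(k)\in[-h,2h]$ and $A_u\in[0,h]$. This proves the first claim.

Let $\mathcal G$ be generated by $\mathcal F_{uh}$ and the candidate $J$ of round $uh$. Then $p_u$, $A_u$, all $d_r$ and all $\ell_{s|r}$ of window $u$ are $\mathcal G$-measurable. Given $\mathcal G$, the position $\tau$, the slot sets and the modes during the audit are independent, with the distributions specified in Section 3.

Averaging over $\tau$ gives $\mathbb E[\tilde L_u(k)\mid\mathcal G]=L_u(k)$. Hence $\mathbb E[\hat L_u(k)\mid\mathcal G]=L_u(k)-A_u$. The second claim follows because the entries of $p_u-e_k$ sum to zero.

The conditional variance of $\tilde L_u(k)$ is at most $h^2\big(\sum_rd_r(k)\big)^2\le h^3\sum_rd_r(k)^2$. Therefore

$$
\mathbb E\big[q_{u,k}\hat L_u(k)^2\mid\mathcal G\big]\le65\Big((L_u(k)-A_u)^2+h^3\sum_rd_r(k)^2\Big).
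$$

Finally,

$$
\sum_kp_{u,k}(L_u(k)-A_u)^2=\operatorname{Var}_u(L_u)+\big(A_u-\langle p_u,L_u\rangle\big)^2 .
$$

The difference $A_u-\langle p_u,L_u\rangle=\sum_r(\ell_r(J_r)-\langle p_u,\ell_r\rangle)$ is a sum of $h$ martingale differences, each of variance at most $1/4$. Its second moment is at most $h/4$. ∎

**Lemma 7.** *The expected loss of the client in window $u$ is at most*

$$
\mathbb E\langle p_u,L_u\rangle-\frac\lambda4\,\mathbb E\Big[\frac12\operatorname{Var}_u(L_u)-\frac h4-2h^3\Delta_u\Big].
$$

*Proof.* Condition on the past and on the sample of round $r$. This fixes $\ell_r$ and $\Lambda_r$. For independent $J,J'\sim p_u$, exchanging their roles shows that

$$
\begin{aligned}
\mathbb E\big[(\Lambda_r(J)-\Lambda_r(J'))_+(\ell_r(J')-\ell_r(J))\big]
&=-\tfrac12\mathbb E\big[(\Lambda_r(J)-\Lambda_r(J'))(\ell_r(J)-\ell_r(J'))\big]\\
&=-\operatorname{Cov}_u(\Lambda_r,\ell_r).
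\end{aligned}
$$

Duel mode has probability $1/4$, so the conditional expected loss is $\langle p_u,\ell_r\rangle-\frac\lambda4\operatorname{Cov}_u(\Lambda_r,\ell_r)$. It remains to prove the pathwise inequality

$$
\sum_r\operatorname{Cov}_u(\Lambda_r,\ell_r)\ge\frac12\operatorname{Var}_u(L_u)-\frac h4-2h^3\Delta_u.\tag{11}
$$

Write $\Lambda_r=\Lambda^0_r+\varepsilon_r$, where $\Lambda_r^0=\sum_{s<r}(1+s/h)\ell_s$. Let $Z_j=\sum_{r\ge j}\ell_r$. By bilinearity,

$$
\begin{aligned}
\operatorname{Var}_u(L_u)+\frac1h\sum_{j=1}^h\operatorname{Var}_u(Z_j)
&=\sum_{r,s}\Big(1+\frac{\min\{r,s\}}h\Big)\operatorname{Cov}_u(\ell_r,\ell_s)\\
&=2\sum_r\operatorname{Cov}_u(\Lambda^0_r,\ell_r)+\sum_r\Big(1+\frac rh\Big)\operatorname{Var}_u(\ell_r).
\end{aligned}
$$

The last sum is at most $h/2$. Thus

$$
\sum_r\operatorname{Cov}_u(\Lambda^0_r,\ell_r)\ge\frac12\operatorname{Var}_u(L_u)+\frac1{2h}\sum_j\operatorname{Var}_u(Z_j)-\frac h4.\tag{12}
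$$

Next, $\varepsilon_1=0$ and $\varepsilon_j-\varepsilon_{j-1}=\sum_{s<j}(1+s/h)(\ell_{s|j}-\ell_{s|j-1})$. The $k$-th entry of this difference is at most $2h\,d_j(k)$ in absolute value. Summation by parts and Young's inequality give

$$
\begin{aligned}
\sum_r\operatorname{Cov}_u(\varepsilon_r,\ell_r)
&=\sum_{j=2}^h\operatorname{Cov}_u(\varepsilon_j-\varepsilon_{j-1},Z_j)\\
&\ge-\sum_{j=2}^h\Big(\frac{\operatorname{Var}_u(Z_j)}{2h}+\frac h2\operatorname{Var}_u(\varepsilon_j-\varepsilon_{j-1})\Big)\\
&\ge-\frac1{2h}\sum_j\operatorname{Var}_u(Z_j)-2h^3\Delta_u .
\end{aligned}
$$

Adding this to (12) proves (11). ∎

**Lemma 8.** *For every $k$,*

$$
\sum_{u\le U}\langle\hat L_u,p_u-e_k\rangle\le\frac{2H}\eta+2\eta\sum_{u\le U}\sum_jp_{u,j}q_{u,j}\hat L_u(j)^2 .
$$

*Proof.* Since $\psi_j'(z)\to-\infty$ as $z\to0$, all iterates have positive entries. The optimality condition for (4) and the three-point identity for $D$ give

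$$
\eta\langle\hat L_u,p_u-e_k\rangle\le D(e_k,p_u)-D(e_k,p_{u+2})+\Big[\eta\langle\hat L_u,p_u-p_{u+2}\rangle-D(p_{u+2},p_u)\Big].
$$

Fix a coordinate $j$, and abbreviate $p=p_{u,j}$, $q=q_{u,j}$ and $v=\eta\hat L_u(j)$. By Lemma 6, $q|v|\le130\eta h\le1/4$. The contribution of coordinate $j$ to the bracket is a value of the concave function

$$
\phi(z)=v(p-z)-\big(\psi_j(z)-\psi_j(p)-\psi_j'(p)(z-p)\big),\qquad z\ge0 .
$$

The function $q_j$ is increasing, and $q_j(2p)\le2q$. Hence $\psi_j''\ge1/(4pq)$ on $(0,2p]$. It follows that $\phi'(2p)\le|v|-1/(4q)\le0$, so $\phi$ attains its maximum in $[0,2p]$. On that interval,

$$
\phi(z)\le v(p-z)-\frac{(z-p)^2}{8pq}\le2pqv^2 .
$$

Sum over $j$, and telescope separately over odd and even $u$. The inequality $\ln(1+z)\le z$ shows that $-H\le\Psi\le0$ on the simplex. Since $p_1=p_2$ minimizes $\Psi$, each of the two initial divergences is at most $H$. ∎

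**Client regret.** Fewer than $2h$ rounds lie outside the first $U$ windows. Lemmas 6–8 give

$$
\begin{aligned}
\mathcal R_{i,T}\le2h+\frac{2H}\eta
&+130\eta\sum_{u\le U}\mathbb E\Big[\operatorname{Var}_u(L_u)+\frac h4+h^3\Delta_u\Big]\\
&-\frac\lambda4\sum_{u\le U}\mathbb E\Big[\frac12\operatorname{Var}_u(L_u)-\frac h4-2h^3\Delta_u\Big].
\end{aligned}
$$

Since $130\eta=\lambda/8$, the terms $\operatorname{Var}_u(L_u)$ cancel. By (10), the remainder of the two sums is at most $\frac{23}{32}\lambda h$ per window. Therefore

$$
\mathcal R_{i,T}\le2h+\frac{2080H}\lambda+\lambda T\le92\sqrt{HT}+4160\,hH+2h .
$$

The choice of $h$ gives $h\ge\frac12\min\{\tilde n/2,\kappa/\ln K\}$, so $H\le5\ln K+8\kappa/\tilde n$. It also gives $h\ln K\le\ln K+\kappa$, so $hH\le\ln K+3\kappa$. By (9),

$$
\mathcal R_{i,T}=O\Big(\sqrt{T(\ln K+\mu_i/\tilde n_i)}+\mu_i+\ln K\Big).
$$

If $\ln K\le T$, the last term is at most $\sqrt{T\ln K}$. Otherwise $\mathcal R_{i,T}\le T\le\sqrt{T\ln K}$. This proves (7). For $h=1$ there are no terms $d_r$, so (a4) was not used.

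**Server regret.** Let $\theta^*$ be the possibly random maximizer in the definition of $\mathcal S_{k,T}$. By convexity,

$$
\mathcal S_{k,T}\le\mathbb E\Big[\sum_t\langle\hat g_{k,t},\theta_{k,t}-\theta^*\rangle+\sum_t\langle g_{k,t}-\hat g_{k,t},\theta_{k,t}\rangle+\Big\langle\sum_t(\hat g_{k,t}-g_{k,t}),\theta^*\Big\rangle\Big].
$$

Expand $\|\theta_{k,t+1}-\theta^*\|^2\le\|\theta_{k,t}-\eta_f\hat g_{k,t}-\theta^*\|^2$ and telescope. This bounds the first sum pathwise by $2R/\eta_f+\frac{\eta_f}2\sum_t\|\hat g_{k,t}\|^2$. By Lemma 5, its mean is at most $(16+4)G\sqrt{RVT}$.

The second sum has mean zero. By Cauchy–Schwarz and orthogonality of martingale differences, the last term has mean at most $\sqrt R\sqrt{64G^2VT}$. Adding the three bounds proves (8). ∎

## Appendix C. Proof of Theorem 2

### C.1 Client Regret

Drop the index $i$. Let $x_t=t$ and $y_t=0$, and use the absolute loss. Model $k$ is a binary table $f_k(t;\theta)=\ell_t(k)$ that does not depend on $\theta$. The other clients receive an input on which every model outputs zero. Assumptions (a1), (a3) and (a4) hold. It suffices to bound the expected regret against a fixed model for a random table, since some fixed table then does at least as badly.

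Under $P_0$, all entries are independent fair bits. Under $P_k$, the entries of model $k$ instead have mean $1/2-\gamma$, where $0<\gamma\le1/4$. The relative entropy between the two kinds of bit is at most $4\gamma^2$ in either direction.

Put $\pi_k=\frac1T\sum_tP_k(I_t=k)$, and define $\pi_k^0$ in the same way under $P_0$. The choice $I_t$ precedes any evaluation on sample $t$. The expected regret against model $k$ under $P_k$ is therefore $\gamma T(1-\pi_k)$.

*The term $\sqrt{T\ln K}$.* Let $\bar\pi=\frac1K\sum_k\pi_k$, and let $\mathrm{kl}$ denote binary relative entropy. Data processing and joint convexity give $\mathrm{kl}(\bar\pi,1/K)\le4\gamma^2T$.

We also have $\mathrm{kl}(3/4,1/K)\ge\frac16\ln K$. For $K=2$ the left side exceeds $0.13$, and for $K\ge3$ it is at least $\frac34\ln K-0.57$. Taking $\gamma=\min\{1/4,\sqrt{\ln K/(24T)}\}$ thus forces $\bar\pi\le3/4$. For some $k$, the regret is at least $\gamma T/4=\Omega(\min\{T,\sqrt{T\ln K}\})$.

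If $\kappa<2$, then $\mu\le8$ by (9), and this already proves part (i). Assume from now on that $\kappa\ge2$. Then $\mu\le4\kappa$, and $w_k\le1/2$ for all $k$.

*The term $\sqrt{T\mu/n}$.* Let $\xi_k$ be the number of distinct entries of model $k$ that the client evaluates. The budget gives $\sum_kc_k\xi_k\le nTB$, that is, $\sum_kw_k\xi_k\le nT/\kappa$.

By the chain rule, the relative entropy of the client's observations under $P_0$ with respect to $P_k$ is at most $4\gamma^2\mathbb E_0\xi_k$. Pinsker's and Jensen's inequalities give

$$
\sum_kw_k\pi_k\le\sum_kw_k\pi_k^0+\sqrt{2\gamma^2nT/\kappa}\le\frac12+\sqrt{2\gamma^2nT/\kappa}.
$$

For $\gamma=\min\{1/4,\sqrt{\kappa/(32nT)}\}$, this is at most $3/4$. For some $k$, the regret is $\Omega(\min\{T,\sqrt{T\mu/n}\})$.

*The term $\mu$.* Let model $k$ have loss $0$ throughout, and let all other models have loss $1$. Until it first stores model $k$, the client behaves as it does on the all-ones table. On that table, the models stored during the first $t$ rounds have total weight $\sum w_k$ at most $t/\kappa$. The regret averaged over $k\sim w$ is therefore at least

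$$
\sum_{t\le T}(1-t/\kappa)_+\ge\tfrac12\min\{T,\lfloor\kappa/2\rfloor\}.
$$

The largest of the three lower bounds proves part (i). ∎

### C.2 Server Regret

Let $\Theta_k$ be the ball of radius $\sqrt R$ in $\mathbb R^{NT}$, with orthonormal basis $\{e_{ir}\}$, and let $\theta_{k,1}=0$. A sample specifies one vector $g_{ik,t}$ of norm $G$ for each model. The loss is $\mathcal L_{ik,t}(\theta)=\frac12+\langle g_{ik,t},\theta\rangle$, which lies in $[0,1]$. Let $\zeta_{ikr}$ be independent uniform signs.

*The memory term.* For each pair $(i,k)$, cut time into epochs. An epoch ends when client $i$ uploads model $k$, or at round $T$. During the epoch that starts in round $r$, set $g_{ik,t}=G\zeta_{ikr}e_{ir}$. The environment can do this using only earlier rounds.

We claim that $\mathbb E\langle g_{ik,t},\theta_{k,t}\rangle=0$. Under (u1), $\theta_{k,t}$ is orthogonal to the direction of the current epoch. Under (u2), consider the event that round $t$ belongs to an epoch starting at $r$. On this event, flipping $\zeta_{ikr}$ changes no upload before round $t$. It therefore preserves both the event and $\theta_{k,t}$, while it negates $g_{ik,t}$. This proves the claim.

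Let $M_{ik}$ count the uploads of model $k$ by client $i$. There are at most $1+M_{ik}$ epochs, so their squared lengths sum to at least $T^2/(1+M_{ik})$. By orthogonality,

$$
\mathcal S_{k,T}=\frac{\sqrt R}N\,\mathbb E\Big\|\sum_{i,t}g_{ik,t}\Big\|\ge\frac{G\sqrt R\,T}N\,\mathbb E\sqrt{\sum_i\frac1{1+M_{ik}}}.
$$

The square root is the Euclidean norm of the nonnegative convex functions $(1+M_{ik})^{-1/2}$. It is therefore convex, and it is decreasing in each count. The memory budget gives $\sum_kw_kM_{ik}\le T/\kappa_i$. Average over $k\sim w$, and use Jensen's inequality and $T\ge\kappa_i$. With $\bar\kappa=\frac1N\sum_i\kappa_i$, this gives

$$
\max_k\mathcal S_{k,T}\ge\frac{G\sqrt R\,T}N\sqrt{\sum_i\frac{\kappa_i}{\kappa_i+T}}\ge G\sqrt{\frac{RT\bar\kappa}{2N}}.
$$

*The remaining terms.* In a second instance, all clients share the gradient $G\zeta_{1kr}e_{1r}$ for model $k$. An epoch now ends when any client uploads that model, or at round $T$. Let $M_k$ count the rounds with such an upload. The same argument gives

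$$
\mathcal S_{k,T}\ge G\sqrt R\,T\;\mathbb E(1+M_k)^{-1/2}.
$$

The bandwidth limit gives $\sum_kb_kM_k\le TE$. Average over $k$ with weights proportional to $b_k$, and use $T\ge\beta$:

$$
\max_k\mathcal S_{k,T}\ge\frac{G\sqrt R\,T}{\sqrt{1+T/\beta}}\ge G\sqrt{RT\beta/2}.
$$

The squared epoch lengths sum to at least $T$, so this instance also has $\mathcal S_{k,T}\ge G\sqrt{RT}$.

By (9), $V\le7\max\{1,\beta,\bar\kappa/N\}$. One of the two instances therefore satisfies $\max_k\mathcal S_{k,T}\ge G\sqrt{RVT/14}\ge\frac14G\sqrt{RVT}$, which proves part (ii). ∎
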